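# Understanding Dimensional Collapse under Random Projectors in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DirectCLR applies the contrastive loss to a fixed subvector of the representation. Redrawing the subvector at every step looks like an improvement, because every coordinate is then trained. Yet it is the worst variant reported by Jing et al. (2022). We ask what such training learns. For a linear encoder, Gaussian data and large batches, we prove that it causes dimensional collapse of the whole representation. Let $a_1\le a_2\le\cdots$ be the ratios of augmentation variance to data variance, and let $m$ be the length of the subvector. Every local minimum erases direction $j$ as soon as $\sum_{i<j}(1-a_i/a_j)>m+1$. This condition involves neither the width of the encoder nor the overall strength of the augmentation. It extends to every distribution of linear projectors, and the constant $m+1$ is optimal. Under weak augmentation we also determine the surviving spectrum and the optimal loss. When $a_i\propto i^\alpha$, the optimal representation has rank $(1+1/\alpha+o(1))\,m$, however wide it is.

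## 1 Introduction

Contrastive learning trains an encoder by pulling two views of one input together and pushing different inputs apart. The loss is usually computed on the output of a projector, which is discarded after training (Chen et al., 2020). One role of the projector is to protect the representation from *dimensional collapse*, in which it occupies only a proper subspace (Hua et al., 2021).

Jing et al. (2022) identified two causes of this collapse in linear models: strong augmentation, and the implicit regularization of depth. Their analysis led to DirectCLR, whose projector simply keeps the first $m$ of the $D$ coordinates. On ImageNet it reaches 62.7% linear-probe accuracy, against 51.5% with no projector. Their last ablation draws the $m$ coordinates afresh at each iteration, and the accuracy falls to 43.0%. They attribute the difference to the alignment between adjacent layers, which a fixed subvector allows.

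This ablation raises a question: *how many dimensions does an encoder learn when the loss sees only $m$ random ones at a time?* One might expect all $D$. Any two coordinates sometimes appear together, and the loss then penalizes their redundancy.

We show that the answer is governed by $m$ and by how *uneven* the augmentation is across directions. The resulting collapse occurs with one layer and arbitrarily weak augmentation, where neither known mechanism applies.

We make three contributions.

- We give an explicit collapse threshold that holds at every local minimum, at every width, and for every distribution of linear projectors (Theorem 1). For random subvectors it also holds at large finite batch size (Theorem 2).
- We show that Gaussian projectors attain this threshold exactly (Theorem 3).
- For random subvectors and weak augmentation, we find the optimal spectrum and loss, with error bounds independent of the width (Theorem 4).

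## 2 Related Works

**Dimensional Collapse and Projectors.** Tian (2022) and Ziyin et al. (2023) analyze collapse through the loss landscape of linear models. Gui et al. (2023), Xue et al. (2024), Chaudhry (2026) and Manna et al. (2026) study how a projector reweights features and changes rank. Gupta et al. (2022) compare DirectCLR with a random projection that is drawn once and then frozen. We know of no earlier characterization of InfoNCE minima when the projector is redrawn during training.

**Dropout.** The closest theorems concern the squared loss. Cavazza et al. (2018) and Mianjy et al. (2018) show that dropout in a linear factorization soft-thresholds singular values. There, the average over masks is an explicit polynomial penalty. InfoNCE has no such reduction, and we use a curvature inequality that holds for each mask separately. Nested dropout (Rippel et al., 2014) and Matryoshka representations (Kusupati et al., 2022) train prefixes of varying length.

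**Random Projections.** A random sketch acts approximately like a ridge penalty whose effective dimension is the sketch size (Dereziński et al., 2020). With a Gaussian projector and a log-determinant loss, our problem becomes the ergodic capacity problem for a correlated multi-antenna channel. Its large-system solution is known to be a form of water-filling (Tulino et al., 2006; Dumont et al., 2010), and the profile in Theorem 4 has that form. For coordinate sampling, Haikin et al. (2017) found numerically that many structured frames behave like Haar-random ones. A trained encoder could adapt to the coordinate axes, so we need bounds that hold for every weight matrix.

## 3 Random Projectors

Let $\mathbf r\in\mathbb R^D$ be the representation. A *random projector of width $m$* is a random matrix $P\in\mathbb R^{m\times D}$ with finite moments of all orders. It is drawn independently of the data at each step and shared by the whole batch. The loss is applied to the embedding $\mathbf z=P\mathbf r$. Write $Q=\mathbb E P^TP$. We use three examples.

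- **Fixed subvector.** $P=[I_m,0]$. This is DirectCLR, and $m=D$ means no projector.
- **Random subvector.** $P$ selects a uniformly random set of $m$ coordinates. Then $Q=pI$, where $p=m/D$.
- **Gaussian projector.** $P$ has independent standard normal entries. Then $Q=mI$.

A *second-order point* of a function is a critical point with positive semidefinite Hessian. Every local minimum is one.

## 4 Dimensional Collapse caused by Random Projectors

### 4.1 Linear Model

The encoder is $\mathbf r=W\mathbf x$, where $W\in\mathbb R^{D\times d}$ has columns $w_1,\dots,w_d$. The input $\mathbf x$ is a nondegenerate centered Gaussian vector. Its augmented view $\mathbf x'$ is arbitrary, provided $A=\mathbb E(\mathbf x-\mathbf x')(\mathbf x-\mathbf x')^T$ is finite and positive definite. After a linear change of input coordinates,

$$\mathbf x\sim N(0,I_d),\qquad A=\operatorname{diag}(a_1,\dots,a_d),\qquad 0<a_1\le\dots\le a_d.$$

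We use the unnormalized InfoNCE loss of Jing et al. (2022), taken per anchor and shifted by $\log N$. With $B=PW$ and independent negatives $\mathbf y_j\sim N(0,I_d)$, it is

$$\ell_N(B)=-\mathbb E\log\frac{e^{-|B(\mathbf x-\mathbf x')|^2/2}}{e^{-|B(\mathbf x-\mathbf x')|^2/2}+\sum_{j=1}^{N-1}e^{-|B(\mathbf x-\mathbf y_j)|^2/2}}-\log N.$$

The training objective is $\mathcal L_N(W)=\mathbb E_P\,\ell_N(PW)$. Its large-batch limit follows from a known computation (Wang & Isola, 2020; Torralba & Weiss, 2026, Theorem B.1).

**Lemma 1.** *Let $S=PWW^TP^T$ and $\phi(s)=\log(1+s)+s/(1+s)$. As $N\to\infty$, $\mathcal L_N(W)$ converges to*

$$\mathcal L(W)=\frac12\sum_i a_i\,w_i^TQw_i-\frac12\,\mathbb E\operatorname{tr}\phi(S).\tag{1}$$

The proof is recalled in Appendix B.1. Since $\phi'(0)=2$, the augmentation is *strong* along direction $i$ when $a_i>2$.

### 4.2 Gradient Flow and its Limits

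**Lemma 2.** *Let $\Gamma=\mathbb E[P^T\phi'(S)P]$. Gradient flow on $\mathcal L$ is $\dot W=\Gamma W-QWA$. At a critical point,*

$$\Gamma w_i=a_iQw_i,\qquad a_i\,w_i^TQw_i<1.\tag{2}$$

*If $Q$ is a positive multiple of $I$, then the columns of a critical point are orthogonal, after a rotation within the eigenspaces of $A$ that leaves $\mathcal L$ unchanged.*

This is proved in Appendix B.2. With orthogonal columns, the nonzero numbers $|w_i|^2$ are the nonzero eigenvalues of the representation covariance $WW^T$.

The matrix $\Gamma$ averages over all projectors and has no closed form. We bound it using curvature. For $B\in\mathbb R^{m\times d}$ and $v\in\mathbb R^m$, let $q_i(B,v)$ be the coefficient of $t^2$ in $\operatorname{tr}\phi(BB^T)$ when $tv$ is added to column $i$ of $B$.

**Lemma 3.** *For every $B$, every $v$ and every set $\mathcal I\subseteq\{1,\dots,d\}$,*

$$\sum_{i\in\mathcal I}q_i(B,v)\ \ge\ (|\mathcal I|-m-1)\;v^T\phi'(BB^T)\,v.$$

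Appendix B.3 gives the proof. The intuition is that one projector sees only $m$ combinations of the $k$ cleanest input directions. The other $k-m$ are unused, and can do the work of a noisier direction at lower cost. Which ones are unused depends on the projector, but their number does not.

For $n<d$ define

$$\theta_n=\min_{n<k\le d}\frac{a_1+\dots+a_k}{k-n},\qquad\text{equivalently}\qquad\sum_i\Big(1-\frac{a_i}{\theta_n}\Big)_+=n.\tag{3}$$

The two forms agree because $\sum_i(1-a_i/\theta)_+=\max_k\big(k-\sum_{i\le k}a_i/\theta\big)$. Put $\theta_n=\infty$ for $n\ge d$.

**Theorem 1 (Collapse threshold).** *For any random projector of width $m$, every second-order point of $\mathcal L$ satisfies $Qw_j=0$ whenever $a_j>\theta_{m+1}$, that is, whenever*

$$\sum_{i<j}\Big(1-\frac{a_i}{a_j}\Big)>m+1.\tag{4}$$

The proof is in Appendix B.4. Condition (4) does not involve $D$, and it is unchanged when all the $a_i$ are multiplied by a constant. Widening the encoder or uniformly weakening the augmentation therefore cannot prevent this collapse. For example, if $a_i=\varepsilon2^i$, at most $m+2$ directions survive for any $\varepsilon>0$.

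**Corollary 1 (Dimensional Collapse Caused by Random Subvectors).** *With a random subvector, gradient flow on $\mathcal L$ converges from almost every initialization to a matrix with $w_j=0$ for all $j$ satisfying (4).*

Indeed, $\mathcal L$ is analytic and coercive and $Q=pI$, so Lemma 4 in Appendix A applies. The limiting representation is independent of these input coordinates, and no probe can recover them.

The collapse remains exact at finite batch size.

**Theorem 2.** *Use a random subvector, and let $\mathbf x'-\mathbf x\sim N(0,A)$ be independent of $\mathbf x$. There is $N_0=N_0(A,D,m)$ such that, for $N\ge N_0$, every second-order point of $\mathcal L_N$ has $w_j=0$ for all $j$ satisfying (4).*

We prove this in Appendix B.5.

## 5 The Surviving Spectrum

### 5.1 Gaussian Projectors

Theorem 1 cannot be improved, even by one dimension.

**Theorem 3 (The threshold is attained).** *Use a Gaussian projector. Let $a_i=\varepsilon\bar a_i$ with $\bar a_i$ fixed, and let $k_*=\#\{i:a_i<\theta_{m+1}\}$, which does not depend on $\varepsilon$. Assume $d\ge m+2$ and $D\ge k_*$. For all sufficiently small $\varepsilon$, every second-order point of $\mathcal L$ has rank at least $k_*$. If no $a_i$ equals $\theta_{m+1}$, its rank is exactly $k_*$.*

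The proof, in Appendix B.6, uses rotational symmetry to turn the curvature inequality into an equality, up to a lower-order term.

### 5.2 Random Subvectors

Coordinate sampling has no rotational symmetry. The encoder could, for instance, place copies of a good feature in several coordinates. The next theorem shows that such designs gain very little, and identifies the optimal spectrum. Write $\log_+x=\max(\log x,0)$.

**Theorem 4 (Spectrum and loss).** *Use a random subvector with $m<\min(d,D)$. Let $\theta=\theta_m$, and assume $D\ge\#\{i:a_i<\theta\}$. Put*

$$V=\sum_i\log_+\frac{\theta}{a_i}-m\log(p\theta)-\log\binom Dm,\qquad \mathcal E=m\theta+\log(2m)+\log\log\frac{e\theta}{a_1}.$$

*There is an absolute constant $C$ such that every global minimizer $W$ of $\mathcal L$ satisfies*

$$|2\mathcal L(W)+V|\le C\mathcal E,\qquad \sum_i\Big[p\,a_i|w_i|^2-\Big(1-\frac{a_i}{\theta}\Big)_+\Big]^2\le C\mathcal E.\tag{5}$$

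Appendix B.7 contains the proof. The numbers $(1-a_i/\theta)_+$ sum to $m$, so (5) is informative when $\mathcal E\ll m$. This is the regime of weak augmentation and long subvectors. In the sense of (5), the covariance eigenvalues are then

$$|w_i|^2\approx\frac Dm\Big(\frac1{a_i}-\frac1\theta\Big)_+.$$

Each signal-to-noise ratio is reduced by the same amount, and directions that reach zero are lost.

**Corollary 2 (Rank under a Power Law).** *Use a random subvector, and let $a_i=\varepsilon i^\alpha$ with $\alpha>0$ fixed.*

1. *For all $\varepsilon$, $d$ and $D$, every second-order point of $\mathcal L$ has rank at most $(1+1/\alpha)(m+2)$.*
2. *Suppose $\min(d,D)\ge(1+1/\alpha)(m+2)$, $m\to\infty$ and $\varepsilon m^\alpha\to0$. Then every global minimizer has rank $(1+1/\alpha+o(1))\,m$.*
3. *If also $D/m\to\infty$, the optimal loss exceeds that of a fixed subvector by $\frac m2\,\alpha\log(1+1/\alpha)+o(m)$.*

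The calculations are in Appendix B.9.

## 6 DirectCLR

We now compare the random subvector with the fixed one. Let $n_2=\#\{i:a_i<2\}$. The following baseline is elementary.

**Proposition 1.** *With a fixed subvector, $PW$ has rank $\min(m,n_2)$ at every second-order point of $\mathcal L$. The minimum loss is $-\frac12\sum_{i\le\min(m,d)}\max_{s\ge0}\,[\phi(s)-a_is]$.*

It is proved in Appendix B.8. Table 1 gives the almost sure limits of gradient flow from Gaussian initialization.

| Projector | Rank of the representation | Accuracy reported by Jing et al. (2022) |
|---|---|---|
| none | $D$ | 51.5 |
| fixed subvector | $D$ ($m$ trained rows, $D-m$ untouched rows) | 62.7 |
| random subvector | at most $(1+1/\alpha)(m+2)$ | 43.0 |

*Table 1: Ranks in the linear model with $a_i=\varepsilon i^\alpha$, $d\ge D$ and $a_D<2$, next to the published ImageNet accuracies.*

Theorem 1 applies to both kinds of subvector, and the difference lies in $Q$. For a fixed subvector, $Qw_j=0$ constrains $m$ coordinates and leaves the others free to carry direction $j$. For a random subvector, it constrains all $D$. Thus a single layer already separates the two methods, with no role for alignment between layers.

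Randomizing the *length* of a prefix behaves differently, as in nested dropout (Rippel et al., 2014).

**Proposition 2.** *Let $P$ keep a prefix of random length, equal to $D$ with positive probability. Then every global minimizer of $\mathcal L$ has rank $\min(D,n_2)$.*

To see this, take the diagonal matrix whose $i$-th squared entry maximizes $\phi(s)-a_is$. By Proposition 1 it minimizes the loss of every prefix at once. Every global minimizer must therefore minimize the loss of the full prefix, and Proposition 1 gives its rank.

*Scope.* Our InfoNCE results assume Gaussian inputs and unnormalized embeddings, and we give no explicit bound on $N_0$. For random subvectors, the lower bound on rank concerns global minimizers. We have not tested whether this mechanism causes the ImageNet gap. Rank cannot be the only factor there, since the fixed subvector alone scores 47.9%. Appendix C extends Theorem 1 to ordinary dropout and, for log-determinant losses, to arbitrary data and nonlinear encoders.

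## 7 Conclusions

A projector that is redrawn during training is a further cause of dimensional collapse. It needs neither depth nor strong augmentation, only augmentation that is uneven across directions. In the linear model, no distribution of width-$m$ projectors lets the loss retain a direction beyond the threshold $\theta_{m+1}$. Under weak augmentation, Gaussian projectors attain this limit exactly, and random subvectors attain it to leading order for power-law spectra. A fixed subvector confines the collapse to the coordinates that the loss sees.

## A Useful Lemmas

Put $\chi(s)=s\phi'(s)$. Direct computation gives

$$\phi'(s)=\frac1{1+s}+\frac1{(1+s)^2},\qquad \chi(s)=1-\frac1{(1+s)^2}.$$

So $\phi$ is concave and $\chi$ is increasing. Since $\log(1+1/s)\ge1/(1+s)$, we also have

$$1+\log s\le\phi(s)\le1+\log(1+s).\tag{6}$$

We write $f[s,t]=(f(s)-f(t))/(s-t)$, with $f[s,s]=f'(s)$. The next three lemmas are classical.

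**Lemma 4.** *Gradient flow on a coercive real-analytic function converges to a second-order point from almost every initialization.*

*Proof.* Trajectories are bounded, and bounded gradient trajectories of an analytic function converge (Łojasiewicz, 1984). For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a linearly unstable fixed point form a null set (Lee et al., 2019). Apply this to the time-one map of the flow. ∎

**Lemma 5.** *Let $g_1,\dots,g_k$ be independent $N(0,I_m)$ vectors, and let $s_{\min}$ be the least eigenvalue of $\sum_i g_ig_i^T$. For $\beta>0$, $\mathbb E s_{\min}^{-\beta}<\infty$ if and only if $\beta<(k-m+1)/2$.*

*Proof.* For $k<m$ the matrix is singular. For $k\ge m$, the claim follows from the joint eigenvalue density, which is proportional to $\prod_\mu s_\mu^{(k-m-1)/2}e^{-s_\mu/2}\prod_{\mu<\nu}|s_\mu-s_\nu|$ (Muirhead, 1982, §3.2). ∎

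**Lemma 6.** *Let $G\succeq0$ be a $D\times D$ matrix of rank greater than $m$. Let $U$ consist of $m$ rows of a Haar orthogonal matrix. With $\mathrm B$ the Beta function,*

$$\mathbb E\det(UGU^T)^{-1/2}=\frac1{\mathrm B(\frac m2,\frac{D-m}2)}\int_0^\infty x^{m/2-1}\det(I+xG)^{-1/2}\,dx.$$

*Proof.* Computing the volume of an ellipsoid in polar coordinates gives $\det S^{-1/2}=\mathbb E(\omega^TS\omega)^{-m/2}$, with $\omega$ uniform on the unit sphere of $\mathbb R^m$. The vector $U^T\omega$ is uniform on the unit sphere of $\mathbb R^D$. So for $g\sim N(0,I_D)$, the left side equals $\mathbb E(g^TGg)^{-m/2}/\mathbb E|g|^{-m}$.

In both expectations substitute $t^{-m/2}\propto\int_0^\infty x^{m/2-1}e^{-xt/2}dx$, and integrate over $g$. The numerator becomes the stated integral. The denominator becomes $\int_0^\infty x^{m/2-1}(1+x)^{-D/2}dx=\mathrm B(\frac m2,\frac{D-m}2)$. ∎

## B Delayed Proofs

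### B.1 Proof of Lemma 1

Put $\delta_0=\mathbf x-\mathbf x'$, $\delta_j=\mathbf x-\mathbf y_j$ and $Z_N=\frac1N\sum_{j=0}^{N-1}e^{-|B\delta_j|^2/2}$. Then

$$\ell_N(B)=\tfrac12\operatorname{tr}(BAB^T)+\mathbb E\log Z_N,\qquad 0\le-\log Z_N\le\frac1{2N}\sum_j|B\delta_j|^2,\tag{7}$$

where the last bound is Jensen's inequality. Hence $\log Z_N$ is uniformly integrable. By the law of large numbers, conditionally on $\mathbf z=B\mathbf x$,

$$Z_N\to\det(I+S)^{-1/2}\exp\!\big(-\tfrac12\mathbf z^T(I+S)^{-1}\mathbf z\big).$$

The expected logarithm of the limit is $-\frac12\operatorname{tr}\phi(S)$. Average over $P$, using (7) for domination. ∎

### B.2 Proof of Lemma 2

The gradient of $\operatorname{tr}\phi(BB^T)$ is $2\phi'(BB^T)B$. All its derivatives grow at most polynomially, so we may differentiate (1) under the expectation. This gives the flow and the equality in (2). At a critical point,

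$$a_iw_i^TQw_i=w_i^T\Gamma w_i=\mathbb E\big(B^T\phi'(BB^T)B\big)_{ii}=\mathbb E\,\chi(B^TB)_{ii}<1.$$

If $Q$ is a positive multiple of $I$, the nonzero columns are eigenvectors of the symmetric matrix $\Gamma$. Columns with different $a_i$ are therefore orthogonal. Within each eigenspace of $A$, rotate so as to diagonalize $W^TW$. This preserves $WW^T$ and $WAW^T$, so it is a symmetry of $\mathcal L$. ∎

### B.3 Proof of Lemma 3

Let $b_i$ be the columns of $B$. Choose a basis of $\mathbb R^m$ in which $S=\sum_ib_ib_i^T=\operatorname{diag}(s_1,\dots,s_m)$. Adding $tv$ to $b_i$ changes $S$ to $S+tE_i+t^2vv^T$, where $E_i=vb_i^T+b_iv^T$.

By the Daleckii–Krein formula (Bhatia, 1997, Ch. V), the derivative of $\phi'(S)$ in a symmetric direction $E$ has entries $\phi'[s_\mu,s_\nu]E_{\mu\nu}$. Hence

$$q_i=v^T\phi'(S)v+h_i,\qquad h_i=\frac12\sum_{\mu,\nu}\phi'[s_\mu,s_\nu]\,(E_i)_{\mu\nu}^2.$$

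Concavity gives $h_i\le0$, and $h_i=0$ if $b_i=0$. So $\sum_{i\in\mathcal I}h_i\ge\sum_{i=1}^dh_i$. Since $\sum_ib_ib_i^T$ is diagonal,

$$\sum_{i=1}^d(E_i)_{\mu\nu}^2=v_\mu^2s_\nu+v_\nu^2s_\mu+2\cdot\mathbf 1_{\mu=\nu}\,v_\mu^2s_\mu .$$

Therefore

$$\sum_{i=1}^dh_i=\sum_{\mu,\nu}(1+\mathbf 1_{\mu=\nu})\,v_\mu^2\,s_\nu\,\phi'[s_\mu,s_\nu].$$

Now substitute $s_\nu\phi'[s_\mu,s_\nu]=\chi[s_\mu,s_\nu]-\phi'(s_\mu)$, and note that $\sum_\nu(1+\mathbf 1_{\mu=\nu})=m+1$. We obtain

$$\sum_{i\in\mathcal I}q_i\ \ge\ (|\mathcal I|-m-1)\,v^T\phi'(S)v+\sum_{\mu,\nu}(1+\mathbf 1_{\mu=\nu})\,v_\mu^2\,\chi[s_\mu,s_\nu],\tag{8}$$

with equality when $\mathcal I$ contains every nonzero column. The last sum is nonnegative because $\chi$ is increasing. ∎

### B.4 Proof of Theorem 1

Fix $u\in\mathbb R^D$. The second derivative of $\mathcal L$ along $w_i\mapsto w_i+tu$ is

$$a_i\,u^TQu-\mathbb E\,q_i(PW,Pu),\tag{9}$$

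and it is nonnegative. Sum over $i\le k$ and apply Lemma 3 to each realization of $P$:

$$(k-m-1)\,u^T\Gamma u\le(a_1+\dots+a_k)\,u^TQu.$$

Choosing the best $k$ gives

$$\Gamma\preceq\theta_{m+1}Q.\tag{10}$$

By (2), $a_jw_j^TQw_j=w_j^T\Gamma w_j\le\theta_{m+1}w_j^TQw_j$. If $a_j>\theta_{m+1}$, this forces $Qw_j=0$. The equivalence with (4) follows from (3). ∎

### B.5 Proof of Theorem 2

*Convergence of derivatives.* Restrict $B$ to a bounded set. Let $\langle\cdot\rangle$ denote the average over $j$ with weights proportional to $e^{-|B\delta_j|^2/2}$. The derivatives of $\log Z_N$ in $B$ of orders one to three are bounded by $C\langle1+|\delta|^6\rangle$.

Choose $c>0$ so small that $M_N=\frac1N\sum_je^{c|\delta_j|^2}$ has expectation bounded in $N$. We have $\langle e^{c|\delta|^2}\rangle\le M_N/Z_N$. Jensen's inequality for the concave function $x\mapsto\log^3(e^2+x)$ then gives

$$\langle|\delta|^6\rangle\le C(1+\log M_N-\log Z_N)^3.$$

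By (7), the supremum of the right side over our set of $B$ has expectation bounded in $N$. So the first three derivatives of $\mathcal L_N$ are locally bounded, uniformly in $N$. Lemma 1 and the Arzelà–Ascoli theorem give $\mathcal L_N\to\mathcal L$ in $C^2$ on compact sets.

*Critical points are bounded.* The function $t\mapsto\mathcal L_N(\sqrt t\,W)$ is an average of log-sum-exp functions, hence convex, and it vanishes at $0$. If $W$ is critical, it is minimized at $t=1$. Thus $\mathcal L_N\le0$ on the segment from $0$ to $W$. On a sufficiently large sphere $\mathcal L\ge1$, so $\mathcal L_N>0$ there for large $N$. All critical points then lie inside this sphere.

*Exact collapse.* Suppose that $a_j>\theta_{m+1}$ and that, along a sequence $N\to\infty$, there are second-order points $W_N$ with nonzero $j$-th column. A subsequence converges to a second-order point $W$ of $\mathcal L$, and $w_j=0$ by Theorem 1. By (9) and (10), the Hessian of $\mathcal L$ in column $j$ at $W$ is $a_jpI-\Gamma\succ0$.

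For large $N$, $\mathcal L_N$ is therefore strictly convex in column $j$ on a fixed ball around $W$. It is also even in that column, because reversing input coordinate $j$ preserves the law of the batch. So every critical point in the ball has zero $j$-th column, a contradiction. ∎

### B.6 Proof of Theorem 3

Suppose there are second-order points of rank less than $k_*$ along a sequence $\varepsilon\to0$. By Lemma 2 we may take their columns orthogonal. Pass to a subsequence on which the set $\mathcal I$ of nonzero columns is fixed. Since $|\mathcal I|<k_*\le D$, there are an index $j\le k_*$ outside $\mathcal I$ and a unit vector $u$ orthogonal to all columns.

The vector $Pu$ is standard Gaussian and independent of $PW$. Put $\gamma=\frac1m\mathbb E\operatorname{tr}\phi'(S)$. Applying (9) to column $j$ gives

$$\gamma\le a_j.\tag{11}$$

*The embedding covariance is large.* By (2), $\varepsilon|w_i|^2$ is bounded, so we may assume that it converges to some $\bar c_i$. In law, $S=\sum_{i\in\mathcal I}|w_i|^2g_ig_i^T$ with independent standard Gaussian $g_i$. Since $\phi'(s)\ge1/(1+s)$, (11) implies

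$$\mathbb E\operatorname{tr}(\varepsilon I+\varepsilon S)^{-1}\le m\bar a_j.$$

Fatou's lemma gives $\mathbb E\operatorname{tr}\big(\sum_i\bar c_ig_ig_i^T\big)^{-1}<\infty$. By Lemma 5 with $\beta=1$, at least $m+2$ of the $\bar c_i$ are positive. In particular $|\mathcal I|\ge m+2$. Lemma 5 with $k=m+2$ and $\beta=5/4$ now yields

$$\mathbb E(1+s_{\min}(S))^{-3}\le\mathbb E\,s_{\min}(S)^{-5/4}=O(\varepsilon^{5/4}).\tag{12}$$

*Symmetry gives equality.* For a Gaussian projector, $\mathcal L$ depends only on $W^TW$. For $i\in\mathcal I$, adding $tu$ to $w_i$ has the same effect on $W^TW$ as rescaling $w_i$ to squared length $|w_i|^2+t^2$. The loss is stationary under this rescaling, so (9) vanishes.

Sum over $i\in\mathcal I$ and use the equality case of (8). Since $0\le\chi[s_\mu,s_\nu]\le2(1+s_{\min})^{-3}$, (12) gives

$$\sum_{i\in\mathcal I}a_i=(|\mathcal I|-m-1)\,\gamma+O(\varepsilon^{5/4}).$$

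By (3), $\gamma\ge\theta_{m+1}-O(\varepsilon^{5/4})$. But $\theta_{m+1}-a_j$ is a fixed positive multiple of $\varepsilon$, so this contradicts (11). The matching upper bound on the rank is Theorem 1. ∎

### B.7 Proof of Theorem 4

Write $\pi_i=p\,a_i|w_i|^2$ and $\pi_i^*=(1-a_i/\theta)_+$, so that $\sum_i\pi_i^*=m$. Let $G=WW^T$, and let $G_J$ be its principal submatrix on the random $m$-set $J$. Then

$$-2\mathcal L(W)=\mathbb E\operatorname{tr}\phi(G_J)-\sum_i\pi_i .$$

*A bound at every critical point.* Expansion in principal minors gives

$$\sum_{J\subseteq\{1,\dots,D\}}x^{|J|}\det(I+G_J)=\det\big(I+x(I+G)\big).$$

Keep the terms with $|J|=m$ and take $x=p\theta$. Hadamard's inequality, applied to $I+xW^TW$, shows that

$$\binom Dm(p\theta)^m\,\mathbb E\det(I+G_J)\le(1+x)^D\det(I+xG)\le e^{m\theta}\prod_i\Big(1+\frac{\theta\pi_i}{a_i}\Big).$$

By (6) and Jensen's inequality,

$$-2\mathcal L(W)\le m+m\theta-m\log(p\theta)-\log\binom Dm+\sum_i\Big[\log\Big(1+\frac{\theta\pi_i}{a_i}\Big)-\pi_i\Big].$$

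Let $\Delta_i=\pi_i-\pi_i^*$, which lies in $(-1,1)$ by (2). The $i$-th bracket is at most

$$\log_+(\theta/a_i)-\pi_i^*-\big[\Delta_i-\log(1+\Delta_i)\big].$$

This is an identity when $a_i<\theta$, and follows from $\theta/a_i\le1$ otherwise. Since $\Delta-\log(1+\Delta)\ge\Delta^2/4$ on $(-1,1)$, we conclude that

$$-2\mathcal L(W)\le V+m\theta-\tfrac14\sum_i\Delta_i^2.\tag{13}$$

*A matching encoder.* Let $W_0$ have orthogonal columns with $\pi_i=\pi_i^*$. This is possible by the assumption on $D$. Its rank exceeds $m$, because each $\pi_i^*<1$. Let $O$ be Haar orthogonal, and let $S$ be the embedding covariance for the encoder $OW_0$. By (6) and Jensen's inequality,

$$-2\min\mathcal L\ \ge\ -2\,\mathbb E\mathcal L(OW_0)\ \ge\ \mathbb E\log\det S\ \ge\ -2\log\mathbb E\det S^{-1/2}.$$

Apply Lemma 6 and substitute $x=p\theta e^y$. For $a_i<\theta$,

$$1+x|w_i|^2=(\theta/a_i)(1-\pi_i^*+\pi_i^*e^y).$$

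Let $Y+m$ be a sum of independent Bernoulli variables with means $\pi_i^*$. The bound becomes

$$-2\min\mathcal L\ \ge\ V+\log\Big[\binom Dm\mathrm B\big(\tfrac m2,\tfrac{D-m}2\big)^2\Big]-2\log\int_{\mathbb R}\big(\mathbb Ee^{yY}\big)^{-1/2}dy.\tag{14}$$

By Stirling's formula, the expression in square brackets is within absolute constant factors of $\big(D/(m(D-m))\big)^{3/2}$, which is at least $m^{-3/2}$.

It remains to bound the integral. Put $\rho=a_1/\theta<1$. The variable $Y$ is integer valued with mean zero. Its variance is $\sigma^2=\sum_i\pi_i^*a_i/\theta\ge\rho$, and $\mathbb EY^4\le\sigma^2+3\sigma^4$. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{\sigma^3}{(\mathbb EY^4)^{1/2}}\ge\frac{\sigma^2}{\sqrt{1+3\sigma^2}}\ge\frac\rho2.$$

So the positive and negative parts of $Y$ each have mean at least $\rho/4$. For $y\ge1$ and integers $n\ge1$ we have $e^{yn}\ge ne^y$. Together with Jensen's inequality, this shows that $\mathbb Ee^{yY}\ge\max(1,\rho e^{|y|}/4)$ for all real $y$. The integral is therefore at most $2\log(4/\rho)+4$.

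Thus (14) gives $-2\min\mathcal L\ge V-C\mathcal E$. Combining this with (13) at a global minimizer proves both parts of (5). ∎

### B.8 Proof of Proposition 1

At a critical point, the columns of $B=PW$ satisfy $\phi'(S)b_i=a_ib_i$. On the range of $S$ we have $\phi'(S)\prec2I$. So $b_i=0$ when $a_i\ge2$, and the rank is at most $\min(m,n_2)$.

Suppose it is smaller. Choose a unit vector $v$ orthogonal to the range of $B$, and a unit vector $g\in\ker B$ supported on the first $n_2$ coordinates. The second derivative of the loss along $B+tvg^T$ is $g^TAg-2<0$, so the point is not second-order.

By Lemma 2 applied to $B$, a minimizer may be taken to have orthogonal columns, of which at most $m$ are nonzero. The loss is then $\frac12\sum_i[a_i|b_i|^2-\phi(|b_i|^2)]$. It is smallest when the nonzero columns have the smallest $a_i$ and each length is optimized separately. ∎

### B.9 Proof of Corollary 2

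For $0<x\le d$, comparison with an integral gives

$$\frac{\alpha x}{\alpha+1}-1\le\sum_i\big(1-(i/x)^\alpha\big)_+\le\frac{\alpha x}{\alpha+1}.\tag{15}$$

Taking $x=j$ shows that (4) holds for $j>(1+1/\alpha)(m+2)$. This proves part 1.

In part 2, (15) gives $\theta_m=\varepsilon x^\alpha$ with $(1+1/\alpha)m\le x\le(1+1/\alpha)(m+1)$. So Theorem 4 applies, with $\mathcal E=o(m)$. Take the columns of the minimizer orthogonal, and fix $\zeta\in(0,1)$. Each zero column with index at most $(1-\zeta)x$ contributes at least $(1-(1-\zeta)^\alpha)^2$ to the sum in (5). There are therefore only $o(m)$ such columns, and the rank is at least $(1-\zeta)x-o(m)$. Let $\zeta\to0$ and use part 1.

For part 3, (6) gives $\log(1/a)\le\max_s[\phi(s)-as]\le\log(1/a)+a$. Also $a_i<\theta$ for $i\le m$. By Proposition 1 and Theorem 4, twice the excess loss equals

$$\log\Big[p^m\binom Dm\Big]-\sum_{i>m}\log_+\frac\theta{a_i}+O(\mathcal E).$$

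When $p\to0$, the first term is $m+o(m)$. The sum equals

$$\alpha\int_m^x\log(x/t)\,dt+o(m)=m-\alpha m\log(1+1/\alpha)+o(m).$$

Subtracting gives the claim. ∎

## C Other Losses, Nonlinear Encoders and Dropout

**Log-determinant losses.** Apart from smoothness, the proof of Theorem 1 uses only that $\phi$ is concave and $s\phi'(s)$ is nondecreasing. Both hold for $\phi(s)=\lambda\log(1+\beta s)$ with $\lambda,\beta>0$. This corresponds to the loss

$$\tfrac12\mathbb E|\mathbf z-\mathbf z'|^2-\tfrac\lambda2\log\det\big(I+\beta\operatorname{Cov}(\mathbf z)\big),$$

which combines alignment with the coding rate of Yu et al. (2020). It has the form (1) for every input distribution with finite second moments. We may therefore take $\mathbf x$ to be the output of an arbitrary backbone whose covariance and augmentation matrix $A$ are nonsingular, and $W$ to be a final linear layer. At any local minimum of the whole network, $W$ is a second-order point with the backbone held fixed. So Theorem 1 holds for any data and any backbone, with the $a_i$ computed from the backbone features.

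**Ordinary dropout.** Return to InfoNCE, and keep each coordinate independently with probability $p$, using one mask $J$ per batch. For an integer $m\ge0$ put

$$\tau=\mathbb E\big(1+\operatorname{Bin}(D-1,p)-m\big)_+ .$$

Lemma 3 with $|J|$ rows, together with $0\le\phi'\le2$, gives

$$\sum_{i\le k}q_i\ \ge\ (k-m-1)\,u_J^T\phi'(S)u_J-2(|J|-m)_+|u_J|^2.$$

The subtracted term has expectation $2p\tau|u|^2$. The argument of Appendix B.4 then shows that every second-order point has $w_j=0$ whenever

$$a_j>\min_{m+1<k\le d}\frac{a_1+\dots+a_k+2\tau}{k-m-1}.$$

For $m\ge2pD+1$, Chernoff's bound makes $\tau$ exponentially small in $pD$.
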